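# TWO INTERIOR POINT METHODS FOR SUFFICIENT LCP IN THE AI–ZHANG NEIGHBORHOOD ATTAIN THEIR ITERATION BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potra's large update method and his first order corrector-predictor method reduce the duality gap of a $P_*(\kappa)$ linear complementarity problem by the factor $\exp(-L)$ in $O((1+\kappa)\sqrt nL)$ iterations. Both methods optimize their steplengths and make no use of $\kappa$. We show that both nevertheless need $\Omega((1+\kappa)\sqrt nL)$ iterations in the worst case, even when started on the central path. This holds for all fixed neighborhood parameters $\alpha\in(0,1)$ and $\gamma\in(0,1/2]$, provided that $L\ge2$, $\kappa\ge C(L\log n)^3$, and $n\ge C(L\log n+\log\kappa)^2$, where $C=C(\alpha,\gamma)$. We also construct problems of dimension $O(\log\kappa)$, with a noncentral starting point, on which every rule for combining the first order directions of these methods within the neighborhood needs $\Omega(\kappa)$ steps to halve the gap. Thus the square root dependence on the handicap recently proved by Ma, Végh, and Vladu for another Newton method does not extend to these algorithms.

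**Key words.** linear complementarity, interior point, sufficient matrix, handicap, wide neighborhood, lower bound

**AMS subject classifications.** 90C51, 90C33, 90C60

## 1. Introduction

By a theorem of Väliaho [12], the sufficient matrices of Cottle, Pang, and Venkateswaran [3] are exactly the matrices that belong to $P_*(\kappa)$ for some $\kappa\ge0$. The least such $\kappa$ is the handicap. Kojima, Megiddo, Noma, and Yoshise [6] obtained the iteration bound $O((1+\kappa)\sqrt nL)$ for the corresponding linear complementarity problems (LCP). The handicap can be exponential in $n$ even for triangular matrices [4], so the first factor may dominate this bound.

Ai and Zhang [1] reached the bound $O(\sqrt nL)$ for monotone problems in a wide neighborhood of the central path. They split the right-hand side of the Newton system into its positive and negative parts and gave each part its own steplength. Potra [9] carried this approach over to sufficient horizontal LCP (HLCP). His algorithms have $O((1+\kappa)\sqrt nL)$ iteration complexity, and they find their steplengths by optimization, without knowledge of $\kappa$.

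The linear dependence on $\kappa$ was improved only recently. Ma, Végh, and Vladu [7] showed that a Newton method which stays close to the central path reduces the gap by a constant factor in
$$O\big(\min\{\sqrt n(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\big)$$
iterations. Their improvement comes from a finer analysis of Newton steps. Since Potra's algorithms take the best Newton steps available in a large region, one may suspect that the factor $1+\kappa$ in his bound is also an artifact of the proof.

We prove that it is not. Theorem 3.4 shows that, from a suitable point of the neighborhood, $\Omega(\kappa)$ steps along the Ai–Zhang and affine scaling directions are needed, however the steplengths are chosen. Theorem 5.8 shows that the large update method and the first order corrector-predictor method of [9] need $\Omega((1+\kappa)\sqrt nL)$ iterations from a perfectly centered point, in the range of $n,\kappa,L$ stated in the abstract. In that range Potra's bound is therefore exact in all three parameters.

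The closest earlier lower bounds known to us concern linear programming. Todd and Ye [11] proved an $\Omega(n^{1/3})$ bound for long step methods. Deza, Nematollahi, and Terlaky [5] and Allamigeon, Benchimol, Gaubert, and Joswig [2] constructed central paths with exponentially many turns, each of which costs an iteration. We also create many turns. For this we use repeated folding of an interval, a device familiar from Telgarsky's work on neural networks [10] and related to Murty's triangular examples for pivoting methods [8].

Counting turns, however, only accounts for a factor $\sqrt\kappa$ in our examples. Two further observations are needed.

First, a turn passed in $k$ steps causes a loss of order $1/k$ in one complementarity product. The loss can be repaired only through the steplength attached to the positive part. If these steplengths have a bounded sum, then $\sqrt\kappa$ turns cost $\Omega(\kappa)$ steps.

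Second, a method that minimizes the gap can be led into this situation again and again. We construct a chain of equations of fixed length with a sharp transition that its linearization does not reveal. The method steps past the transition and must then traverse all the turns while it restores centrality.

**Conventions.** Operations on vectors are componentwise, $v^+=\max\{v,0\}$, $v^-=\min\{v,0\}$, and $\|\cdot\|$ is the Euclidean norm. A scalar added to a vector is added to each component. The parameters $\alpha\in(0,1)$ and $\gamma\in(0,1/2]$ are fixed, and $\beta=1-\alpha$. The letter $K$ denotes positive constants that depend only on $\alpha$ and $\gamma$ and may change from one occurrence to the next. Data are real numbers and arithmetic is exact.

## 2. The $P_*(\kappa)$ HLCP and the algorithms

The HLCP asks for $z=[\,x\,;\,s\,]\in\mathbb R^{2n}_+$ with $Qx+Rs=b$ and $xs=0$. For a vector $[\,u\,;\,v\,]$ put $q=\sqrt{(uv)^+}$. The problem is $P_*(\kappa)$ if
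$$Qu+Rv=0\quad\Longrightarrow\quad\sum_i(-u_iv_i)^+\le(1+4\kappa)\|q\|^2. \tag{2.1}$$

Let $\mathcal F^0$ be the set of positive solutions of $Qx+Rs=b$. We write
$$w=xs,\qquad \mu=\frac{x^Ts}{n},\qquad \tau=\gamma\mu,\qquad \delta(z)=\frac{\|(\tau-w)^+\|}{\tau}.$$
The central path consists of the points of $\mathcal F^0$ at which all $w_i$ are equal. The Ai–Zhang neighborhood is $\mathcal N=\{z\in\mathcal F^0:\delta(z)\le\alpha\}$.

An *admissible direction* at $z\in\mathcal N$ is the solution of
$$su+xv=a:=\theta_1(\tau-w)^-+\theta_2(\tau-w)^+-\theta_3w,\qquad Qu+Rv=0, \tag{2.2}$$
where $\theta\in[0,1]^3$ and $\theta_1+\theta_3\le1$. The three terms give the two Ai–Zhang directions and the affine scaling direction. The direction defines an *admissible step* if $z'=z+[\,u\,;\,v\,]\in\mathcal N$.

A sequence of admissible steps is an *admissible sequence*. Its points are called iterates, and the polygonal line through them is its *path*. Primes denote values at $z'$, and $\dot y$ denotes the increment of an affine function $y$ along $[\,u\,;\,v\,]$.

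With $\hat u=u/x$, $\hat v=v/s$, and $\hat a=a/w$ we have
$$\hat u+\hat v=\hat a,\qquad w'=w+a+uv=w(1+\hat u)(1+\hat v). \tag{2.3}$$
Membership of $z$ in $\mathcal N$ gives
$$w\ge\beta\tau,\qquad \|(\tau-w)^+/w\|\le1/\beta,\qquad \hat a\le\theta_2/\beta. \tag{2.4}$$

We consider Algorithms 1 and 3 of [9], in which ties may be broken arbitrarily.

**Algorithm LU (large update).** At each iteration, take an admissible step with $\theta_3=0$ that minimizes $\mu'$.

**Algorithm CP (corrector-predictor).** At each iteration, take two admissible steps.

- The corrector minimizes $\delta(z')$ subject to $\theta_3=0$, $\theta_1\le\theta_2$, and $\mu'\le(1-0.15\theta_1)\mu$.
- The predictor minimizes $\mu'$ subject to $\theta_1=\theta_2=0$.

These formulations agree with those of [9] by Proposition 3.1 and Corollary 3.2 of that paper. Neither algorithm ever increases $\mu$. The *main step* of an iteration is its only step in LU and its predictor step in CP.

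**Theorem 2.1** (Potra [9, Corollaries 3.10 and 4.3]). *On a $P_*(\kappa)$ HLCP, and from any $z^0\in\mathcal N$, both algorithms reach $\mu\le\exp(-L)\mu_0$ in $O((1+\kappa)\sqrt nL)$ iterations.*

All our examples are *triangular*. This means that the $i$th equation expresses $s_i$ as a positive multiple of $x_i$ plus an affine function of the variables with smaller indices. After substitution, such a problem is a standard LCP whose matrix is lower triangular with positive diagonal. Every $w>0$ is the product vector of exactly one point of $\mathcal F^0$, as one sees by solving one quadratic equation at a time. We describe the indices in groups and number them separately within each group.

## 3. A lower bound for arbitrary steplengths

### 3.1. The clock

Each example begins with $n_0$ *clock* indices, whose equations are $s_i=x_i$. Let $\chi$ be $\sqrt\gamma$ times the mean of the clock variables $x_i$. Put
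$$W=\frac4{\beta\gamma},\qquad \Lambda=\frac{5W}{\beta}\Big(2+\frac1\beta\Big).$$
We assume that the number $n_1=n-n_0$ of other indices is at most $\omega n$, where $\omega\le1/(5W)$. The starting point $z^0\in\mathcal N$ has $w_i=1/\gamma$ on the clock and $w_i\le1/\gamma$ elsewhere, so that $\chi=1$ initially. Since $u_i=v_i=a_i/(2x_i)$ on the clock, the clock products remain equal to one another. Their common value is $w_c=\chi^2/\gamma$.

**Lemma 3.1.** *Consider an admissible direction at an iterate $z$ of an admissible sequence starting at $z^0$.*

(a) *$\theta_1/5+\theta_3/2\le1-\chi'/\chi\le1/2$.*

(b) *If $z'>0$, then $w\le W\chi^2$ and $|\tau/\chi^2-1|\le W\omega$ on the whole segment $[z,z']$.*

(c) *If $z'\in\mathcal N$, then $\Lambda^{-1}\le z'/z\le\Lambda$.*

*Proof.* The bound on $\tau$ in (b) follows from the bound on $w$, which holds at $z^0$. Assume inductively that it holds at $z$. Then $\tau\le1.2\chi^2\le0.6w_c$, and (a) follows from
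$$1-\chi'/\chi=\tfrac12\theta_1(1-\tau/w_c)+\tfrac12\theta_3 .$$

At the point $z+t[\,u\,;\,v\,]$, $0\le t\le1$, the inequality of arithmetic and geometric means gives $\sqrt{w_i(t)}\le\sqrt{w_i}\,(1+t\hat a_i/2)$, with equality on the clock. If $w_i\ge w_c$, then $\hat a_i$ is at most its value on the clock, so $w_i(t)/w_c(t)\le w_i/w_c$. If $w_i<w_c$, then (2.4) gives
$$w_i(t)\le\max\{w_i,\tau/\beta\}\le w_c/\beta\le4w_c(t)/\beta .$$
This proves (b).

Finally, the positive numbers $1+\hat u_i$ and $1+\hat v_i$ have sum at most $2+1/\beta$. Their product is at least $\beta\tau'/(W\chi^2)\ge\beta/(5W)$. This proves (c). ∎

### 3.2. Folds and amplifiers

A *fold* of width $\sigma>0$ is an index with the equation $\sigma(x_i-s_i)=y$, where the *input* $y$ is an affine function of earlier variables. Its *output* is $\rho=\sigma(x_i+s_i)$. On $\mathcal F^0$,
$$\rho^2=y^2+4\sigma^2w_i,\qquad |y|\le\rho\le|y|+2\sigma\sqrt{w_i}. \tag{3.1}$$
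Solving the two Newton equations of this index gives $\hat u_i=(\sigma s_i\hat a_i+\dot y)/\rho$ and $\hat v_i=(\sigma x_i\hat a_i-\dot y)/\rho$. Hence
$$\dot\rho=\frac{y\dot y+2\sigma^2a_i}{\rho},\qquad |\hat u_i|,|\hat v_i|\le|\hat a_i|+\frac{|\dot y|}{\rho}. \tag{3.2}$$
For any solution of $Qu+Rv=0$ we have $\dot\rho^2=\dot y^2+4\sigma^2u_iv_i$, so
$$|\dot\rho|\le|\dot y|+2\sigma q_i,\qquad -u_iv_i\le\dot y^2/(4\sigma^2). \tag{3.3}$$

For $1\le i\le m$ define
$$T_i=2^{-i}\big(2-(3/4)^{m-i}\big),\qquad \nu_i=\tfrac13\,2^{-m}(3/2)^{m-i},\qquad \sigma_i=\frac{\nu_i}{2\sqrt W}.$$
The $T_i$ decrease, and
$$T_1<1,\qquad T_i-2T_{i+1}=\nu_i,\qquad T_m=3\nu_m,\qquad \sum_i\nu_i\le(3/4)^m .$$
An *amplifier* of length $m$ with input $y_1$ consists of $m$ folds. They have widths $\sigma_i$, inputs $y_i$, and outputs $\rho_i$, where
$$y_{i+1}=\rho_i-(T_i-T_{i+1})\chi .$$

**Lemma 3.2.** *The amplifier contributes at most $K4^m(\dot y_1^2+\|q\|^2)$ to the sum in (2.1).*

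*Proof.* On the clock $q_i=|u_i|$, so $|\dot\chi|\le\|q\|/\sqrt{n_0}$. The first inequality in (3.3) then gives $|\dot y_i|\le|\dot y_1|+2\|q\|$. Now use the second inequality and $\sum_i\sigma_i^{-2}\le K4^m$. ∎

**Lemma 3.3.** *Suppose that $k$ consecutive steps of an admissible sequence lead from a point with $y_1\le-\chi$ to a point with $y_1\ge\chi$, while $\chi$ decreases by a factor of at most $4$. Let $S$ be the sum of their steplengths $\theta_2$. Then*
$$k\ge\frac{4^m}{K(1+S)} .$$

*Proof.* Call a piece of the path a *sweep* of $y_i$ if $y_i\le-T_i\chi$ at one end and $y_i\ge T_i\chi$ at the other. By (3.1), $y_{i+1}\ge T_{i+1}\chi$ at both ends of such a piece. At an intermediate point where $y_i=0$ we have $\rho_i\le\nu_i\chi$, so $y_{i+1}\le-T_{i+1}\chi$. Thus each sweep of $y_i$ splits into two sweeps of $y_{i+1}$, and there are $2^{m-1}$ nonoverlapping sweeps of $y_m$.

If $y_m\ge T_m\chi$, then
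$$\frac{x_m}{s_m}=\frac{x_m^2}{w_m}\ge\frac{T_m^2}{\sigma_m^2W}=36 .$$
Likewise, $s_m/x_m\ge36$ if $y_m\le-T_m\chi$. The ratio $x_m/s_m$ is monotone on each segment. Therefore the changes $D_1,\dots,D_k$ of $\log(x_m/s_m)$ in the $k$ steps satisfy $\sum_j|D_j|\ge2^m$.

For $1+t\ge1/\Lambda$ we have $t-\log(1+t)\ge\log^2(1+t)/(2\Lambda)$. Apply this to $\hat u_m$ and $\hat v_m$ in the $j$th step. By (2.3),
$$\frac{D_j^2}{4\Lambda}\le\hat a_m-\log\frac{w_m'}{w_m}.$$
Summing and using (2.4), Lemma 3.1(b), and the Cauchy–Schwarz inequality, we obtain
$$\frac{4^m}{4\Lambda k}\le\frac S\beta+\log\frac{20W}{\beta}.\qquad∎$$

### 3.3. Linear dependence on the handicap

**Theorem 3.4.** *There are $c,C>0$, depending only on $\alpha$ and $\gamma$, with the following property. For $\kappa\ge C$ and $n\ge C\log\kappa$ there exist a triangular $P_*(\kappa)$ problem of dimension $n$ and a point $z^0\in\mathcal N$ from which every admissible sequence needs at least $c\kappa$ steps to reach $\mu\le\mu_0/2$.*

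*Proof.* Let $h=(1-\sqrt\beta)/8$ and $\omega=h/W$. The problem consists of the clock, one further index $\ell$ with $s_\ell=x_\ell$, and an amplifier of length $m$ with input
$$y_1=\frac{2\varphi}h-1,\qquad \varphi=(x_\ell-\sqrt\beta)+2(1-\chi).$$
Since $|\dot y_1|\le K\|q\|$, Lemma 3.2 bounds the handicap by $K4^m$. Choose the largest $m$ for which this is at most $\kappa$. Then $n_1=m+1\le\omega n$ if $C$ is large.

Start with $w_\ell=\beta$ and all other products equal to $1/\gamma$. Then $\tau\le1$, so $z^0\in\mathcal N$. At this point $\varphi=0$ and $y_1=-\chi$.

Consider an iterate with $1-\chi\le\varphi<h$. There $\chi\ge1-h$, $\sqrt\tau\ge1-2h$, and $x_\ell\le1-7h$. By Lemma 3.1(a),
$$u_\ell=\theta_2\frac{\tau-x_\ell^2}{2x_\ell}-\frac{\theta_3x_\ell}2\ge h\theta_2+\dot\chi,\qquad\text{so}\qquad \dot\varphi\ge h\theta_2-\dot\chi .$$
Hence the inequality $1-\chi\le\varphi$ persists as long as $\varphi<h$. During this time $\tau\ge9/16$, so the gap has not been halved.

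At the first iterate with $\varphi\ge h$ we have $y_1\ge1\ge\chi$ and $\chi\ge1/4$. The steplengths $\theta_2$ up to that iterate sum to at most $2$. Lemma 3.3 completes the proof. ∎

The theorem applies in particular to Algorithms 1, 2, and 3 of [9].

## 4. A problem with a central starting point

In Theorem 3.4 the costly loss of centrality is present at the start. We now construct a problem on which LU and CP produce such a loss themselves, $\Omega(\sqrt nL)$ times.

### 4.1. An oscillating function

**Lemma 4.1.** *Let $B,J$ be positive integers with $N=2^{B+1}\ge16$ and $M=JB\le N^2$. There are constants $b_0,\dots,b_M$ and at least $JN/16$ points $t_*$ such that the functions*
$$Y_1(t)=t-b_0,\qquad Y_{i+1}(t)=|Y_i(t)|-b_i$$
*have the following properties, where $d_*=t_*/(2N)$.*

(a) *The intervals $|t-t_*|<d_*$ are disjoint and lie in $(2^{-J}\sqrt n,\sqrt n)$.*

(b) *On each of these intervals, $Y_{M+1}(t)=t-t_*$.*

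(c) *$\sum_{i=1}^MY_i(t_*)^{-2}\le8/d_*^2$.*

*Proof.* For $d>0$ define a block with input $y$ by
$$Z_1=y+d-2^Bd,\qquad Z_{i+1}=|Z_i|-2^{B-i}d,\qquad F_d(y)=Z_{B+1}.$$
If $0\le y+d\le Nd$, induction shows that $|Z_i|$ is the distance from $y+d$ to the nearest odd multiple of $2^{B-i+1}d$. Therefore
$$F_d(y)=(-1)^{j+1}(y-2jd)\qquad\text{for }|y-2jd|\le d,\quad 0\le j<N/2. \tag{4.1}$$
At $y=2jd$ the numbers $|Z_1|,\dots,|Z_B|$ are distances from an odd multiple of $d$ to distinct even multiples of $d$. Hence $\sum_{i\le B}Z_i^{-2}\le3/d^2$ there. For $y\ge(N-2)d$ we have $F_d(y)=y-(N-2)d$ and $Z_i\ge F_d(y)$ for all $i$.

Put $d_l=2^{l-J-1}\sqrt n/(N-2)$ and apply $F_{d_1},\dots,F_{d_J}$ successively to $t-(N-2)d_1$. This defines the $Y_i$. If $t\ge(N-2)d_l$, the input of block $l$ is $t-(N-2)d_l$. Take the points
$$t_*=(N-2+2j)d_l,\qquad 1\le l\le J,\quad N/4\le j\le N/2-2,\quad j+J-l\text{ odd}.$$
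There are at least $J(N/8-1)\ge JN/16$ of them. Since $d_*\le d_l$, (a) holds. Part (b) follows from (4.1), because each block after the $l$th merely changes the sign.

Blocks $l,\dots,J$ contribute at most $\sum_{l'\ge l}3/d_{l'}^2\le4/d_l^2$ to the sum in (c). In the earlier blocks $Y_i(t_*)\ge2jd_l\ge Nd_l/2$, so they contribute at most $4M/(Nd_l)^2\le4/d_l^2$. ∎

### 4.2. The problem and its handicap

Let $N$ be the power of two in $(\omega\sqrt n/2,\omega\sqrt n\,]$, and let $p$ be a large integer. After the clock we place four groups of indices.

1. The *oscillator* consists of $M$ folds of width $\omega/M$. Their inputs and outputs satisfy $\tilde y_1=\sqrt n\chi-b_0$ and $\tilde y_{i+1}=\tilde\rho_i-b_i$ for $1\le i\le M$.
2. The *chain* consists of $p$ indices with the equations
$$s_i=2\chi+\tilde y_{M+1}-x_{i-1}+\omega x_i,\qquad 1\le i\le p,\qquad x_0:=0. \tag{4.2}$$
3. The *gate* is one fold, with index $g$, width $2^{-m}$, and input $y_g=x_p-2\chi$.
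4. The amplifier has length $m$ and input $y_1=2^{-m}x_g-3\chi$.

The starting point is the point of the central path with $w=1/\gamma$. We assume that
$$n_1=M+p+1+m\le\omega\sqrt n,\qquad m\ge1/\omega. \tag{4.3}$$
This implies $n^{-1/2}\le\omega$ and $n_1/n\le\omega^2$. For large $p$ it also implies the hypotheses of Lemma 4.1.

**Lemma 4.2.** *The handicap of this problem is at most $C_1(4^m+M^3)$, where $C_1$ depends only on $\alpha,\gamma,p,\omega$.*

*Proof.* Let $Qu+Rv=0$. By (3.3), $|\dot{\tilde y}_i|\le3\|q\|$ for all $i$. Thus the oscillator contributes at most $9M^3\|q\|^2/(4\omega^2)$ to (2.1).

On the chain put $d_i=\omega u_i-v_i=u_{i-1}-2\dot\chi-\dot{\tilde y}_{M+1}$. The identity $(\omega u_i+v_i)^2=d_i^2+4\omega u_iv_i$ gives
$$\omega|u_i|\le|d_i|+\sqrt\omega\,q_i,\qquad -u_iv_i\le d_i^2/(4\omega).$$
By induction, all $|u_i|$ and $|d_i|$ are bounded by $\|q\|$ times a constant depending on $p$ and $\omega$. The same is then true of $|\dot y_g|$. It is true of $|\dot y_1|$ as well, because $2^{-m}|u_g|\le|\dot y_g|+q_g$. Apply (3.3) to the gate and Lemma 3.2 to the amplifier. ∎

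## 5. Exact complexity of the two algorithms

We run LU or CP on the problem of section 4. Three constants are chosen in order: first $p$ large, then a number $H$ defined in (5.8), and finally $\omega$ small. In the end all three depend only on $\alpha$ and $\gamma$. Constants denoted by $K$ remain independent of all three. Constants hidden in $O(\cdot)$ may depend on $\alpha,\gamma,p,H$, but not on $\omega,n,m,J$.

### 5.1. Windows

Fix one of the points $t_*$. Divide $z$ and the constants $b_i$ by $t_*/\sqrt n$. The algorithms and the conclusions of Lemmas 3.1 and 3.3 are invariant under this scaling. In the new variables put
$$\xi=\sqrt n(\chi-1),\qquad \eta=\tilde y_{M+1}+2\chi-2 .$$

The *window* of $t_*$ is the part of the path on which $-3\le\xi\le H$. After scaling $d_*\ge1/(2\omega)$, so for small $\omega$ the windows lie in the disjoint intervals of Lemma 4.1. The function $\xi$ is nonincreasing along the path, and by Theorem 2.1 the path crosses every window. We call $\Delta=-\dot\xi\ge0$ the *advance* of a direction.

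**Lemma 5.1.** *In the window,*
$$\chi,\tau=1+O(\omega),\qquad w\le2W,\qquad \eta=\xi+O(\omega),\qquad \sum_{i\le M}\tilde y_i^{-2}=O(\omega^2). \tag{5.1}$$
*At an iterate in the window, $w\ge\beta/2$, and every admissible direction satisfies*
$$a_i=\theta_2(\tau-w_i)^++O(\Delta/\sqrt n)\qquad\text{for all indices } i, \tag{5.2}$$
$$\dot{\tilde y}_i=O(\theta_2+\Delta),\qquad \dot\eta=-\Delta+O(\omega)(\theta_2+\Delta). \tag{5.3}$$
*If moreover $z'>0$ and $\Delta=O(1)$, then*
$$\sqrt n\,(\tau-\tau')=2\Delta+O(\omega). \tag{5.4}$$

*Proof.* The estimates for $\chi,\tau,w$ follow from Lemma 3.1(b) and (2.4), and (5.2) follows from Lemma 3.1(a).

By (3.1), each fold of the oscillator computes the absolute value of its input with error $O(\omega/M)$. Hence $\tilde y_i=Y_i(\sqrt n\chi)+O(\omega)$, which gives $\eta=\xi+O(\omega)$. After scaling, $\sum_iY_i(t_*)^{-2}\le32\omega^2$, while $|\tilde y_i-Y_i(t_*)|=O(1)$. So for $i\le M$ the input $\tilde y_i$ has the sign of $Y_i(t_*)$ and at least half its modulus. This proves (5.1).

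The product of these signs is the slope of $Y_{M+1}$ at $t_*$, which is $1$. Since $1-|\tilde y_i|/\tilde\rho_i=O(\tilde y_i^{-2})$, we get $\prod_i\tilde y_i/\tilde\rho_i=1+O(\omega)$. Iterating (3.2) from $\dot{\tilde y}_1=-\Delta$ proves (5.3).

Finally, $\tau=(n_0/n)\chi^2+O(\omega/\sqrt n)$ at both $z$ and $z'$, by (4.3). This gives (5.4). ∎

From now on, subscripts on $x,s,w,u,v,a$ refer to the chain unless stated otherwise. Its equations are $s_i=2+\eta-x_{i-1}+\omega x_i$. With $u_0=0$, its Newton equations are
$$(s_i+\omega x_i)u_i=x_i(u_{i-1}-\dot\eta)+a_i,\qquad v_i=\dot\eta-u_{i-1}+\omega u_i. \tag{5.5}$$
We will repeatedly use the following fact:
$$\text{a step that starts in the window with }x_1\le7\text{ stays in the window.} \tag{5.6}$$
Indeed, $x_1\le7\Lambda$ along such a step, so $\eta=s_1-2-\omega x_1\ge-2-O(\omega)$. By (5.1), $\xi$ cannot reach $-3$.

### 5.2. Regular points

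Put $\zeta=10/p^2$, $\lambda_0=0$, and $\lambda_{j+1}=40\exp(2\lambda_j+3)$. An iterate in the window is *$\lambda$-tame* if
$$\eta\ge-3\zeta,\qquad w_i\le1+\zeta,\qquad x_i\le1+\lambda/p\qquad(1\le i\le p).$$
It is *regular* if it is $\lambda_2$-tame or satisfies $\eta\ge4W$.

**Lemma 5.2.** *For large $p$ the following hold at iterates in the window.*

(a) *If $\eta\ge\zeta$ and all $w_i\le1+\zeta$, then the iterate is $0$-tame.*

(b) *If $z$ is $\lambda_j$-tame with $j\le2$, and an admissible step has $\eta'\ge-3\zeta$, then all $x_i'\le1+\lambda_{j+1}/p$.*

(c) *At a regular point, $x_i\le5/4$, $s_i\ge(2+\eta)/3$, $y_g\le-1/2$, and $x_g\le\sqrt{2W}$. Every admissible direction there with $\Delta=O(1)$ satisfies*
$$|u_i|\le2\theta_2+Kp|\dot\eta|+O(\omega).$$

*Proof.* (a) If $x_{i-1}\le1$, then $s_i\ge1+\zeta$, and so $x_i\le1$.

(b) For $p\ge30$ we have $s_i\ge1-(\lambda_j+1)/p$. Hence
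$$\frac{x_i}{s_i}\le\frac{1+\zeta}{s_i^2}\le G:=(1+\zeta)\Big(1-\frac{\lambda_j+1}p\Big)^{-2},$$
and $G^p\le\exp(2\lambda_j+3)$ for large $p$. Define nonnegative numbers by $f_0=0$ and
$$d_i=f_{i-1}+\eta+3\zeta,\qquad f_i=\frac{x_id_i+1+\zeta-w_i}{s_i}.$$
Since $-\dot\eta\le\eta+3\zeta$ and $a_i\le(\tau-w_i)^+\le1+\zeta-w_i$, induction in (5.5) gives $u_i\le f_i$.

Let $h_i=x_i+f_i$. The inequality $2s_i-1\le s_i^2$ yields
$$h_i\le(1+\zeta)\frac{s_i+d_i}{s_i^2}\le(1+\zeta)\Big(1+\frac{1-s_i+d_i}{s_i^2}\Big).$$
The chain equation gives $1-s_i+d_i\le h_{i-1}-1+3\zeta$. Consequently
$$(h_i-1)^+\le\zeta+G\big((h_{i-1}-1)^++3\zeta\big).$$
It follows that $x_i'\le h_i\le1+4p\zeta G^p\le1+\lambda_{j+1}/p$.

(c) If $\eta\ge4W$, induction gives $s_i\ge4W$ and $x_i\le1/2$. At a $\lambda_2$-tame point, $x_i\le5/4$ for large $p$. The bounds on $s_i$ and $y_g$ follow. Since $y_g<0$, we have $x_g\le s_g$, and so $x_g\le\sqrt{2W}$.

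By (5.2) and (5.5),
$$|u_i|\le\frac{x_i}{s_i}\big(|u_{i-1}|+|\dot\eta|\big)+\theta_2\frac{(\tau-w_i)^+}{s_i}+O(\omega).$$
If $\eta\ge4W$, then $x_i/s_i\le1/2$ and $(\tau-w_i)^+/s_i\le1$, and the claim follows. At a $\lambda_2$-tame point, products of consecutive ratios $x_i/s_i$ are at most $G^p\le K$. The terms containing $\theta_2$ then accumulate to at most $\theta_2f_i\le\theta_2h_i\le2\theta_2$. ∎

The next lemma shows that an advance of order $p^{-3/2}$ is possible at every regular point. For large $p$ this is much greater than $\zeta$.

**Lemma 5.3.** *There is $K_0\ge1$, depending only on $\alpha$ and $\gamma$, such that the following holds with*
$$\vartheta=\frac{\alpha}{4K_0\sqrt p},\qquad r=\frac\vartheta p .$$
*If an admissible direction at a regular point has $\theta_2\le\vartheta$ and $\Delta=r(2+\eta)$, then $z'\in\mathcal F^0$ and*
$$\delta(z')\le(1-\theta_2)\delta(z)+\alpha\vartheta/2 .$$

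*Proof.* At first let $\vartheta\in(0,1]$ be arbitrary, with $\omega$ small in terms of it. By (2.4) and (5.2), the sum of $\hat a_i^2$ over all indices outside the clock is at most $2\vartheta^2/\beta^2+O(n_1/n)\le K\vartheta^2$.

*Chain.* Lemma 5.2(c), (5.3), and (5.5) give $|u_i|,|v_i|\le K\vartheta(2+\eta)$. Thus $|\hat v_i|\le K\vartheta$ and $|\hat u_i|\le|\hat a_i|+|\hat v_i|\le K\vartheta$.

*Oscillator.* By (5.1) and (5.3), $\sum_i(\dot{\tilde y}_i/\tilde\rho_i)^2=O(\omega^2)$.

*Gate.* Here $\rho_g\ge1/2$ and $|\dot y_g|\le x_p|\hat u_p|+2|\dot\chi|\le K\vartheta$. By (3.2), $|u_g|\le K$.

*Amplifier.* We have $y_1\le-2\chi$, and the offsets $T_i-T_{i+1}$ sum to less than $1$. Hence all $\rho_i\ge\chi$. By (3.2),
$$|\dot y_i|\le2^{-m}|u_g|+4|\dot\chi|+K\sum_l\sigma_l^2\le K(3/4)^m+O(n^{-1/2}).$$
In view of (4.3), $\sum_i(\dot y_i/\rho_i)^2=O(\omega)$.

It follows from (3.2) that the sum of $\hat u_i^2+\hat v_i^2$ over all folds is at most $K\vartheta^2$. So there is $K_0$, independent of $p,H,\vartheta$, such that on the indices outside the clock
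$$|\hat u_i|,|\hat v_i|\le K_0\vartheta,\qquad \|uv\|\le K_0\sqrt p\,\vartheta^2 .$$
For the stated value of $\vartheta$ we get $z'>0$, and the last norm is at most $\alpha\vartheta/4$.

The clock products at $z'$ exceed $\tau'$. For every other index, (2.3), (5.2), and (5.4) give
$$(\tau'-w_i')^+\le(1-\theta_2)(\tau-w_i)^++|u_iv_i|+O(n^{-1/2}).$$
Taking norms and using $n_1/n\le\omega^2$, we obtain $\delta(z')\le(1-\theta_2)\delta(z)+\alpha\vartheta/4+O(\omega)$. ∎

We now fix $p$ so large that Lemma 5.2 holds and $r\ge5\zeta$. Call an iteration *regular* if each of its steps starts at a regular point.

**Corollary 5.4.** *The main step of a regular iteration has advance $\Delta\ge r(2+\eta)-O(\omega)$, where $\eta$ is evaluated at the start of that step.*

*Proof.* Consider the direction with $\theta_2=\vartheta$, $\theta_3=0$, and $\theta_1$ chosen to give the advance $\Delta_0=r(2+\eta)$. By Lemma 3.1(a), $\theta_1\le5\Delta_0/(\chi\sqrt n)\le\vartheta$. By Lemma 5.3, it defines an admissible step with $\delta(z')\le\alpha(1-\vartheta/2)$. Algorithm LU achieves a value of $\tau'$ at least as small as this step does. Its own advance is $O(1)$ by (5.6), so (5.4) proves the claim for LU.

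The same step is allowed in the corrector of CP, because
$$0.15\,\theta_1\tau\le\Delta_0/\sqrt n\le\tau-\tau' .$$
The corrected point therefore has $\delta\le\alpha(1-\vartheta/2)$. At that point, Lemma 5.3 with $\theta_1=\theta_2=0$ provides an admissible predictor step with advance $r(2+\eta)$. Apply (5.4) again. ∎

**Lemma 5.5.** *Every admissible step from a regular point satisfies, for $1\le i\le p$,*
$$w_i'\le\max\{w_i,1\}-\frac\beta2\Big(\frac\Delta{2+\eta}\Big)^2+O(\omega). \tag{5.7}$$
*Consequently a regular iteration replaces $w_i$ by at most $\max\{w_i,1\}-\beta r^2/4$.*

*Proof.* By (5.6), $\Delta=O(1)$. Thus $a_i\ge-O(\omega)$ and $\dot\eta=-\Delta+O(\omega)$. Induction in (5.5) gives $u_i\ge-O(\omega)$. Since $u_i=O(1)$, it follows that $v_i\le-\Delta+O(\omega)$.

We have $s_i\le2+\eta+O(\omega)$. Hence both $-\hat v_i$ and $\hat u_i=\hat a_i-\hat v_i$ are at least $\Delta/(2+\eta)-O(\omega)$, and both are $O(1)$. Now (5.7) follows from (2.3), $w_i\ge\beta/2$, and $w_i+a_i\le\max\{w_i,\tau\}$. The last assertion follows from Corollary 5.4. ∎

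### 5.3. The cost of one window

Define
$$k_1=\Big\lceil\frac{8W}{\beta r^2}\Big\rceil,\qquad H=(4W+3)\Lambda^{2k_1+2}. \tag{5.8}$$

**Proposition 5.6.** *The window contains an iterate $z^*$ with $\eta\le-3\zeta$ and $y_1\le-\chi$.*

*Proof.* When the path enters the window, $s_1\ge2+\eta\ge H$. By Lemma 3.1(c), $s_1\ge4W+3$ during the rest of the current iteration and throughout the next $k_1$ iterations. During this time $x_1\le1$ and $\eta\ge4W$, so the path remains in the window and these $k_1$ iterations are regular. By Lemma 5.5, at their end all $w_i\le1$.

From then on, as long as the iterates are regular, each new iterate lies in the window and has all $w_i\le1+O(\omega)\le1+\zeta$. This follows from (5.6) and Lemma 5.5. By Lemma 5.2(a), the iterates are $0$-tame until we reach the first iterate $z^j$ with $\eta<\zeta$.

Suppose that $\eta>-3\zeta$ at both $z^j$ and $z^{j+1}$. By Lemma 5.2(b), these points are $\lambda_1$-tame and $\lambda_2$-tame, respectively. One of the two steps starting at them is the main step of a regular iteration, and its advance is at least $r$. By (5.1) and the monotonicity of $\xi$, at $z^{j+2}$ we have
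$$\eta\le\zeta-r+O(\omega)\le-3\zeta .$$

In every case, then, there is an iterate $z^*$ in the window with $\eta\le-3\zeta$ whose predecessor is regular. By Lemmas 5.2(c) and 3.1(c), $x_g\le\Lambda\sqrt{2W}$ at $z^*$. Since $m\ge1/\omega$, we get $y_1=2^{-m}x_g-3\chi\le-\chi$. ∎

At $z^*$ the amplifier has yet to be traversed. We show next that the chain stays off center during this traversal, which limits the sum of the steplengths $\theta_2$.

**Proposition 5.7.** *At least $c_14^m$ steps start in the window, where $c_1>0$ depends only on $\alpha,\gamma,p$.*

*Proof.* Consider an iterate in the window, not earlier than $z^*$, with $y_1<\chi$. Since $\xi$ is nonincreasing, $\eta\le-3\zeta+O(\omega)\le-2\zeta$. Moreover,
$$x_p-2\chi=y_g\le2^{-m}x_g<4\chi,$$
so $x_p\le7$. Positivity of $s_i$ gives $x_{i-1}<2+\omega x_i$. Therefore
$$\beta/6\le x_i\le7,\qquad \beta/14\le s_i\le3\qquad(1\le i\le p). \tag{5.9}$$
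By (5.6), the next iterate is in the window too. Since the path eventually leaves the window, there is a first iterate $z^{**}$ after $z^*$ with $y_1\ge\chi$, and it lies in the window.

We claim that at each iterate from $z^*$ up to, but excluding, $z^{**}$, some chain product is less than $1-\beta\zeta/12$. Otherwise, for all $i$,
$$\frac1{x_i}+x_{i-1}=s_i+x_{i-1}+\frac{1-w_i}{x_i}\le2-2\zeta+7\omega+\frac\zeta2\le2-\zeta .$$
With $\phi_i=\sin(i\pi/(p+1))$ this would give
$$2\cos\frac\pi{p+1}\sum_{i=1}^p\phi_i^2=2\sum_{i=1}^{p-1}\phi_i\phi_{i+1}\le\sum_{i=1}^{p-1}\Big(\frac{\phi_i^2}{x_i}+x_i\phi_{i+1}^2\Big)\le(2-\zeta)\sum_{i=1}^p\phi_i^2 .$$
That is impossible, because $2\cos(\pi/(p+1))\ge2-\pi^2/(p+1)^2>2-\zeta$. Hence $\tau-w_l\ge\beta\zeta/24$ for some chain index $l$.

Solving (5.5) gives $u_p=-\Gamma_0\dot\eta+\sum_{i=1}^p\Gamma_ia_i$. By (5.9), all $\Gamma_i$ lie in an interval $[c_2,1/c_2]$, where $c_2>0$ depends only on $\beta$ and $p$. By (5.2) and (5.3),
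$$u_p\ge c_2\Delta+\frac{c_2\beta\zeta}{24}\,\theta_2-O(\omega)(\theta_2+\Delta)\ge c_3\theta_2,\qquad c_3=\frac{c_2\beta\zeta}{48}.$$
Since $0<x_p\le7$ at the iterates from $z^*$ to the predecessor of $z^{**}$, the steplengths $\theta_2$ between $z^*$ and $z^{**}$ sum to at most $1+7/c_3$. Lemma 3.3 now gives the result. ∎

### 5.4. The lower bound

We fix $\omega$ small enough for all the preceding estimates. These are uniform over the windows, so $p,H,\omega,C_1,c_1$ now depend only on $\alpha$ and $\gamma$.

**Theorem 5.8.** *For every $\alpha\in(0,1)$ and $\gamma\in(0,1/2]$ there are $c,C>0$ with the following property. Suppose that $n\ge2$ and*
$$L\ge2,\qquad \kappa\ge C(L\log n)^3,\qquad n\ge C(L\log n+\log\kappa)^2. \tag{5.10}$$
*Then there exist a triangular $P_*(\kappa)$ problem of dimension $n$ and a point on its central path from which both LU and CP need at least $c(1+\kappa)\sqrt nL$ iterations to reach $\mu\le\exp(-L)\mu_0$.*

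*Proof.* Use the problem of section 4 with $J=\lfloor L/2\rfloor$ and with the largest $m$ such that $C_14^m\le\kappa/2$. Then $M\le L\log n$. For large $C$, (5.10) implies (4.3) and $C_1M^3\le\kappa/2$. By Lemma 4.2 the problem is $P_*(\kappa)$. Also $4^m\ge\kappa/(8C_1)$.

There are at least $JN/16\ge\omega\sqrt nL/128$ disjoint windows. In the original scale $\chi>2^{-J}$ on each of them, so
$$\mu/\mu_0=\tau\ge0.8\cdot4^{-J}>\exp(-L).$$
Since $\mu$ does not increase from one iterate to the next, every step that starts in a window is taken before the required accuracy is reached. By Proposition 5.7, each window accounts for at least $c_14^m$ steps. An iteration has at most two steps, and the bound follows. ∎

Combining this with Theorem 2.1 gives the exact order.

**Corollary 5.9.** *For fixed $\alpha$ and $\gamma$, and in the range (5.10), the worst case iteration count of each of LU and CP on $P_*(\kappa)$ HLCP is $\Theta((1+\kappa)\sqrt nL)$. This remains true for triangular problems with central starting points.*

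## 6. Conclusions

In the range (5.10), Potra's iteration bound for the large update method and for the first order corrector-predictor method cannot be improved by more than a constant factor. For example, take $L=2$ and let $n$ be a sufficiently large multiple of $\log^2\kappa$. Then the two methods need $\Omega(\kappa\log\kappa)$ iterations on our problems, whereas the bound of [7] is $O(\sqrt\kappa\log^{9/4}\kappa)$. Optimizing Newton steps in a wide neighborhood can thus be almost quadratically slower than staying near the central path. By Theorem 3.4, no other choice of steplengths in (2.2) removes the linear dependence on $\kappa$ for all starting points in the neighborhood.

Our constants are extremely large, so the results concern worst case asymptotics and do not predict practical performance. Theorem 5.8 does not address bounded $\kappa$. It also does not cover the simplified search of [9, Algorithm 2], for which we have only Theorem 3.4. Neither theorem applies to the second order method [9, Algorithm 4], whose predictor is not of the form (2.2). We leave open whether that method has a sublinear dependence on the handicap.

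## REFERENCES

[1] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim., 16 (2005), pp. 400–417.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[3] R. W. Cottle, J.-S. Pang, and V. Venkateswaran, *Sufficient matrices and the linear complementarity problem*, Linear Algebra Appl., 114/115 (1989), pp. 231–249.

[4] E. de Klerk and M. E.-Nagy, *On the complexity of computing the handicap of a sufficient matrix*, Math. Program., 129 (2011), pp. 383–402.

[5] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

[6] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer-Verlag, 1991.

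[7] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, preprint, arXiv:2611.07815, 2026.

[8] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Programming Stud., 7 (1978), pp. 61–73.

[9] F. A. Potra, *Interior point methods for sufficient horizontal LCP in a wide neighborhood of the central path with best known iteration complexity*, SIAM J. Optim., 24 (2014), pp. 1–28.

[10] M. Telgarsky, *Benefits of depth in neural networks*, in Proceedings of the 29th Conference on Learning Theory, 2016, pp. 1517–1539.

[11] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.

[12] H. Väliaho, *$P_*$-matrices are just sufficient*, Linear Algebra Appl., 239 (1996), pp. 103–108.
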